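# A Short Proof That O-values Are Valid in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict overlap, the requirement that the propensity score stay away from 0 and 1, underlies many causal analyses of observational data. Lei, D'Amour, Ding, Feller and Sekhon showed that an i.i.d. sample is enough to test it. They constructed four upper confidence bounds, called O-values, for the best overlap constant. Their proof passes through a density ratio condition and an extremal lemma, and it imports four concentration inequalities. We give a short, self-contained proof with the same or smaller constants. The two nontrivial population bounds follow in a few lines from one quadratic inequality, applied to a single unit and then to a pair of units. No density ratio, divergence or ROC curve is needed, and ties are allowed. The sampling step uses only textbook inequalities.

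Keywords: overlap, propensity score, O-value, distribution-free, U-statistic

## 1 Introduction

An observational study can compare treatment with control only where both occur. For a binary treatment $T$ and covariates $X$, this is a requirement on the propensity score $e(X) \triangleq \mathbb{P}(T=1\mid X)$, usually imposed in the following form.

**Condition 1** (Strict Overlap)**.** *For a constant $\mathcal{O}\in(0,1/2]$, the propensity score $e(X)$ lies in $[\mathcal{O},1-\mathcal{O}]$ almost surely.*

The *population overlap slack* $\mathcal{O}^*$ is the largest such constant, or zero if there is none. An *O-value* at level $\alpha$ is a statistic $\hat{\mathcal{O}}$ with $\mathbb{P}(\mathcal{O}^*\le\hat{\mathcal{O}})\ge1-\alpha$. Lei et al. [2021] introduced these terms and built four O-values from an arbitrary score $S=s(X)$, such as a propensity score fitted on separate data. The four are based on the Difference-in-Means (DiM), Difference-in-Tails (DiT), Difference-in-Ranks (DiR) and Classification Error (CE).

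Their main result is spread over their Theorems 3.1–3.7 and the consequence of their Proposition 3.4. We collect it here and give the formulas in Section 3.

**Main Theorem** [Lei et al., 2021]**.** *Let the observations be i.i.d., and let $s$ be any fixed measurable function with values in $[0,1]$.*

*(a) Each of the population quantities $\mathcal{O}^+_{\rm DiM}$, $\mathcal{O}^+_{\rm DiT}$, $\mathcal{O}^+_{\rm DiR}$, $\mathcal{O}^+_{\rm CE}$ is at least $\mathcal{O}^*$.*

*(b) For every sample size and every $\alpha\in(0,1)$, each of the statistics $\hat{\mathcal{O}}_{\rm DiM}$, $\hat{\mathcal{O}}_{\rm DiT}$, $\hat{\mathcal{O}}_{\rm DiR}$, $\hat{\mathcal{O}}_{\rm CE}$ is an O-value at level $\alpha$.*

For DiM and DiR, the original proof of (a) translates overlap into bounds on a density ratio, solves an extremal problem under those bounds, and translates the answer back. We omit all three steps by working with the propensity score itself. For (b), one proposition serves both DiM and DiR, and conditioning on the covariates removes Vapnik–Chervonenkis theory from CE. We also include a brief proof of the concentration inequality behind DiT, so that no part of the difficulty is left in a citation.

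Two of the printed formulas need a truncation, as explained in Section 3.5.

## 2 Preliminaries

### 2.1 Notation and assumption

**Assumption 1.** *The pairs $(T_i,X_i)$, $i=1,\dots,n$, are independent copies of $(T,X)$, and $\pi\triangleq\mathbb{P}(T=1)\in(0,1)$.*

Write $e=e(X)$, $S=s(X)$ and $S_i=s(X_i)$. If $s$ is fitted on independent data, we condition on those data. Let $P_t$ be the law of $S$ given $T=t$, with expectation $\mathbb{E}_t$, mean $\mu_t$ and variance $\sigma_t^2$. Let $n_t$ be the number of units with $T_i=t$. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

Conditioning on $X$ gives, for bounded $f$,

$$\mathbb{E}[e\,f(S)]=\pi\,\mathbb{E}_1[f(S)],\qquad \mathbb{E}[(1-e)f(S)]=(1-\pi)\,\mathbb{E}_0[f(S)].\tag{1}$$

Besides the Cauchy–Schwarz, Jensen and Markov inequalities, we use three facts without proof, and only for part (b).

- *Hoeffding's inequality* [Hoeffding, 1963]. The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by more than $\epsilon>0$ with probability at most $\exp(-2n\epsilon^2)$.
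- *Pinsker's inequality.* For $x,y\in(0,1)$, $\ \mathrm{kl}(y\|x)\triangleq y\log\frac yx+(1-y)\log\frac{1-y}{1-x}\ge2(y-x)^2$.
- *Doob's inequality.* A nonnegative martingale with mean one and finite index set reaches $c>0$ with probability at most $1/c$.

### 2.2 Strict overlap as a quadratic inequality

For all $x,y\in[\mathcal{O}^*,1-\mathcal{O}^*]$,

$$\mathcal{O}^*(1-\mathcal{O}^*)+\Big(\frac12-\mathcal{O}^*\Big)|x-y|\ \le\ \frac{x(1-y)+y(1-x)}{2}.\tag{2}$$

Indeed, when $x\le y$, the right side minus the left side equals $(x-\mathcal{O}^*)(1-\mathcal{O}^*-y)\ge0$.

### 2.3 A general strategy

The DiM bound comes from (2) with $x=y=e$. The DiR bound comes from (2) with $x$ and $y$ the propensity scores of two independent units. The DiT and CE bounds need only $\min\{e,1-e\}\ge\mathcal{O}^*$.

Each bound is a nonincreasing function of a discrepancy between $P_1$ and $P_0$. As in Lei et al. [2021], substituting a lower confidence bound for the discrepancy therefore gives an O-value.

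### 2.4 Contrast with earlier proofs

The DiM bound is due to D'Amour et al. [2017]. The shortest earlier route known to us has four steps: Bayes' rule, the Cauchy–Schwarz inequality, a bound on the $\chi^2$-divergence under a bounded density ratio, and algebra to return to $\mathcal{O}^*$. The third step can be taken from Rukhin [1997], or more briefly from Bhatia and Davis [2000] or Binette [2019]. We keep only the Cauchy–Schwarz step. When it is used to split $\sqrt{e(1-e)}$, it gives the bound on $\mathcal{O}^*$ directly.

For DiR, Lei et al. [2021] prove a weighted extension of Rukhin's theorem and evaluate the extremal case through quantiles of an atomless law. Shorter routes to an equivalent bound exist in other fields. Larkoski and Metodiev [2019, Section 3.1] compare the ROC curve with a quadrilateral determined by the extreme likelihood ratios. One can also use the formula of Menon et al. [2015] for the area under the ROC curve of mutually contaminated distributions. Each route needs an auxiliary object, either a curve or a pair of mixture components, and a change of parameters to and from $\mathcal{O}^*$.

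Our DiR proof swaps two units and takes the expectation of (2). Both steps have precedents. The link between ranking and Gini's mean difference of $e(X)$ appears in Clémençon et al. [2008, Example 1], and the expectation of (2) is a classical bound on that mean difference [see Gastwirth, 1972].

For sampling error, Lei et al. [2021] cite Maurer and Pontil [2009], Massart [1990], Peel et al. [2010] and Vapnik [1995]. Our Proposition 3.1 follows the plan of Peel et al., which applies Hoeffding's blocking argument to both a U-statistic and its variance estimate. For the latter we use the lower-tail argument of Maurer [2003]. This recovers the Maurer–Pontil constants for i.i.d. data without their concentration theorem for self-bounding functions.

Our proof of Proposition 3.2 uses the martingale and saddle-point idea of Reeve [2024], who proves a stronger, local result. We locate the saddle point on an explicit curve, which avoids his implicit function argument.

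## 3 O-values

Table 1 summarizes the proof. Theorems 3.1–3.7 are numbered as in Lei et al. [2021]. We treat $\pi$ as known until Section 3.5. The population bounds are proved in Appendix A and the two propositions in Appendix B.

| Type | Population bound | Sampling error |
|---|---|---|
| DiM | (2) for one unit, and Cauchy–Schwarz | Proposition 3.1 with $k=1$ |
| DiT | Average $e$ over an event | Proposition 3.2 |
| DiR | (2) for two units | Proposition 3.1 with $k=2$ |
| CE | Condition on $X$ | Hoeffding's inequality |

Table 1: Ingredients of the proof.

### 3.1 Difference-in-Means (DiM) O-value

Let $D_t\triangleq|\mu_1-\mu_0|/\sigma_t$, which Lei et al. denote by $T_t$.

**Theorem 3.1.** *With $D=\max\{\pi D_0,(1-\pi)D_1\}$,*

$$\mathcal{O}^*(1-\mathcal{O}^*)\le\frac{\pi(1-\pi)}{1+D^2}.\tag{3}$$

*Equivalently, since $\mathcal{O}^*\le 1/2$,*

$$\mathcal{O}^*\le\mathcal{O}^+_{\rm DiM}(D_0,D_1;\pi)\triangleq\frac12-\sqrt{\frac14-\frac{\pi(1-\pi)}{1+D^2}}.$$

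We state the concentration inequality so that it also covers ranks. Given i.i.d. $Z_1,\dots,Z_n$ and a function $g$ of $j$ arguments, let $U(g)$ be the average of $g(Z_{i_1},\dots,Z_{i_j})$ over all $j$-tuples of distinct indices.

**Proposition 3.1** (Empirical Bernstein inequality)**.** *Let $h$ be a $[0,1]$-valued function of $k\le n/2$ arguments, and let $\theta$ and $\tau^2$ be the mean and variance of $h(Z_1,\dots,Z_k)$. Define $w(z,z')=\{h(z)-h(z')\}^2/2$, a function of $2k$ arguments, and put*

$$\hat\theta=U(h),\qquad \hat\tau^2=U(w),\qquad m=\lfloor n/k\rfloor,\qquad m'=\lfloor n/(2k)\rfloor.$$

*For any $L>0$, with probability at least $1-3\exp(-L)$,*

$$\tau\le\hat\tau+\sqrt{\frac L{m'}}\qquad\text{and}\qquad|\hat\theta-\theta|\le\hat\tau\sqrt{\frac{2L}m}+L\Big(\sqrt{\frac2{mm'}}+\frac1{3m}\Big).$$

Let $\hat\mu_t$ and $\hat\sigma_t^2$ be the sample mean and unbiased sample variance of the scores in group $t$. With $L=\log(16/\alpha)$, put

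$$C_t=\hat\sigma_t\sqrt{\frac{2L}{n_t}}+\frac{7L}{3(n_t-1)},\qquad \hat D_t^-=\frac{(|\hat\mu_1-\hat\mu_0|-C_0-C_1)_+}{\hat\sigma_t+\sqrt{2L/(n_t-1)}}.$$

Given the treatments, the scores in group $t$ are i.i.d. from $P_t$. Apply Proposition 3.1 to each group with $h(z)=z$, so that $\hat\tau=\hat\sigma_t$, $m=n_t$ and $m'\ge(n_t-1)/2$. Outside an event of probability at most $6\exp(-L)<\alpha$, both groups satisfy

$$|\hat\mu_t-\mu_t|\le C_t,\qquad \sigma_t\le\hat\sigma_t+\sqrt{2L/(n_t-1)}.$$

Then $\hat D_t^-\le D_t$ for $t=0,1$, which proves the following.

**Theorem 3.2.** *The statistic $\hat{\mathcal{O}}_{\rm DiM}\triangleq\mathcal{O}^+_{\rm DiM}(\hat D_0^-,\hat D_1^-;\pi)$ is an O-value at level $\alpha$.*

### 3.2 Difference-in-Tails (DiT) O-value

Let $\mathcal{A}$ consist of the intervals $[0,x]$ and $[x,1]$ for $x\in[0,1]$, and let $\nu_t\triangleq\sup_{A\in\mathcal{A}}P_t(A)/P_{1-t}(A)$.

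**Theorem 3.3.**

$$\mathcal{O}^*\le\mathcal{O}^+_{\rm DiT}(\nu_0,\nu_1;\pi)\triangleq\min\Big\{\frac{\pi}{\pi+(1-\pi)\nu_0},\ \frac{1-\pi}{1-\pi+\pi\nu_1}\Big\}.$$

**Proposition 3.2** [Dvoretzky et al., 1956, Massart, 1990]**.** *Let $\hat P$ be the empirical law of $n$ i.i.d. real variables with law $P$, and let $\epsilon>0$. With probability at least $1-2\exp(-2n\epsilon^2)$, every half-line $A$ satisfies $|\hat P(A)-P(A)|\le\epsilon$.*

Let $\hat P_t$ be the empirical law of the scores in group $t$, and put

$$\epsilon_t=\sqrt{\frac{\log(4/\alpha)}{2n_t}},\qquad\hat\nu_t^-=\sup_{A\in\mathcal{A}}\frac{(\hat P_t(A)-\epsilon_t)_+}{\hat P_{1-t}(A)+\epsilon_{1-t}}.$$

Condition on the treatments and apply Proposition 3.2 to each group. With probability at least $1-\alpha$, every numerator is at most $P_t(A)$ and every denominator is at least $P_{1-t}(A)$. Then $\hat\nu_t^-\le\nu_t$ for $t=0,1$, which proves the following.

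**Theorem 3.4.** *The statistic $\hat{\mathcal{O}}_{\rm DiT}\triangleq\mathcal{O}^+_{\rm DiT}(\hat\nu_0^-,\hat\nu_1^-;\pi)$ is an O-value at level $\alpha$.*

### 3.3 Difference-in-Ranks (DiR) O-value

Let $\chi(x,y)=\{1+\operatorname{sgn}(x-y)\}/2$, with $\operatorname{sgn}(0)=0$. Define $p_*\triangleq\mathbb{E}[\chi(S^{(1)},S^{(0)})]$ for independent $S^{(t)}\sim P_t$. Lei et al. assume that there are no atoms, in which case $p_*=\mathbb{P}(S^{(1)}>S^{(0)})$. We do not need that assumption.

**Theorem 3.5.** *With $G=\pi(1-\pi)|2p_*-1|$,*

$$\mathcal{O}^*(1-\mathcal{O}^*)+(1-2\mathcal{O}^*)\,G\le\pi(1-\pi).\tag{4}$$

*Moreover,*

$$\mathcal{O}^*\le\mathcal{O}^+_{\rm DiR}(p_*;\pi)\triangleq\frac12-G-\sqrt{G^2+\Big(\pi-\frac12\Big)^2}.$$

Put $Z_i=(T_i,S_i)$ and

$$\phi(Z_i,Z_j)=\tfrac12\{T_i(1-T_j)\chi(S_i,S_j)+T_j(1-T_i)\chi(S_j,S_i)\}.$$

This kernel takes values in $[0,1/2]$ and has mean $\pi(1-\pi)p_*$. The Mann–Whitney statistic is $n(n-1)U(\phi)$. Let $\hat\sigma^2$ be the average of $\{\phi(Z_{i_1},Z_{i_2})-\phi(Z_{i_3},Z_{i_4})\}^2$ over quadruples of distinct indices. With $L=\log(4/\alpha)$, put

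$$C_U=\hat\sigma\sqrt{\frac{4L}n}+\frac{5L}n,\qquad\hat p^\pm=\frac{U(\phi)\pm C_U}{\pi(1-\pi)},\qquad\hat q=\max\Big\{\frac12,\ \hat p^-,\ 1-\hat p^+\Big\}.$$

Apply Proposition 3.1 with $h=2\phi$. Here $\hat\tau^2=2\hat\sigma^2$, and $n\ge4$ gives $m\ge n/4$ and $m'\ge n/8$. So with probability at least $1-3\alpha/4$,

$$|U(\phi)-\pi(1-\pi)p_*|\le\hat\sigma\sqrt{\frac{4L}n}+\Big(4+\frac23\Big)\frac Ln\le C_U.$$

On this event, $1/2\le\hat q\le\max\{p_*,1-p_*\}$. Since $\mathcal{O}^+_{\rm DiR}(p;\pi)$ decreases in $|2p-1|$, this proves the following.

**Theorem 3.6.** *The statistic $\hat{\mathcal{O}}_{\rm DiR}\triangleq\mathcal{O}^+_{\rm DiR}(\hat q;\pi)$ is an O-value at level $\alpha$.*

### 3.4 Classification-error (CE) O-value

Let $\mathcal{E}(\eta)\triangleq\mathbb{P}(T=I(S>\eta))$ be the accuracy of the threshold $\eta\in[0,1]$, and let $\hat{\mathcal{E}}(\eta)$ be its accuracy in the sample.

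**Theorem 3.7.** $\mathcal{O}^*\le\mathcal{O}^+_{\rm CE}\triangleq1-\sup_\eta\mathcal{E}(\eta)$.

For the sample version, condition on $X_1,\dots,X_n$. The thresholds then produce at most $n+1$ vectors of predictions. For each vector, the predictions are correct independently, each with probability $e(X_i)$ or $1-e(X_i)$, and hence at most $1-\mathcal{O}^*$. Hoeffding's inequality and a union bound give

$$\mathbb{P}\Big(\sup_\eta\hat{\mathcal{E}}(\eta)>1-\mathcal{O}^*+\epsilon\Big)\le(n+1)\exp(-2n\epsilon^2).$$

**Proposition 3.3.** *The statistic $\hat{\mathcal{O}}_{\rm CE}\triangleq1-\sup_\eta\hat{\mathcal{E}}(\eta)+\epsilon$ is an O-value at level $\alpha$ whenever*

$$\epsilon\ge\sqrt{\frac{\log(n+1)+\log(1/\alpha)}{2n}}.$$

This covers the choice $\epsilon=\sqrt{\{\log(2n+1)+\log(4/\alpha)\}/n}$ of Lei et al., which is larger by a factor exceeding $\sqrt2$.

### 3.5 Nuisance parameter and conventions

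Unknown $\pi$ is handled as in Lei et al. [2021]. Take a confidence interval for $\pi$ with coverage at least $1-\gamma$, where $\gamma<\alpha$, and take the supremum of the level-$(\alpha-\gamma)$ O-value over it. The supremum can fall below $\mathcal{O}^*$ only if the interval misses $\pi$ or the O-value at the true $\pi$ fails. This has probability at most $\alpha$.

When the sample is too small to define a statistic, we report the O-value $1/2$, which is always valid. This happens when $\min_t n_t<2$ for DiM, $\min_t n_t=0$ for DiT, and $n<4$ for DiR.

Our statements differ from the July 2021 text in three places.

1. The term $1/2$ in $\hat q$ is missing from their Theorem 3.6, although their Appendix C.3 makes the corresponding truncation. It is necessary. If $e\equiv1/2$ and $n=4$, the printed formula returns $\mathcal{O}^+_{\rm DiR}(0;1/2)=0$, whereas $\mathcal{O}^*=1/2$. Once the term is included, there is no need to clip $\hat p^-$ at 0 or $\hat p^+$ at 1.
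2. The positive part in $\hat\nu_t^-$ keeps the denominators in $\mathcal{O}^+_{\rm DiT}$ positive. It changes nothing unless $\epsilon_t>1$.
3. In their Theorem 3.7, we read $\mathcal{E}_{\max}$ as $\sup_\eta\mathcal{E}(\eta)$, as the surrounding text does.

**Remark 1.** Lei et al. also express the population bounds through

$$b_{\min}=\frac{(1-\pi)\mathcal{O}^*}{\pi(1-\mathcal{O}^*)},\qquad b_{\max}=\frac{(1-\pi)(1-\mathcal{O}^*)}{\pi\mathcal{O}^*}.$$

Those forms are rearrangements of the ones above, and our proof does not use them. For $\mathcal{O}^*>0$, their bounds on $D_0$ and $D_1$ are (3), because

$$\pi^2(1-b_{\min})(b_{\max}-1)=(1-\pi)^2(1-b_{\max}^{-1})(b_{\min}^{-1}-1)=\frac{\pi(1-\pi)}{\mathcal{O}^*(1-\mathcal{O}^*)}-1.$$

Theorem 3.3 says that $\nu_1\le b_{\max}$ and $\nu_0\le b_{\min}^{-1}$. For $\mathcal{O}^*<1/2$, solving (4) for $\max\{p_*,1-p_*\}$ gives their bound $\frac{1-\mathcal{O}^*}{2(1-2\mathcal{O}^*)}\big(2-\frac{\mathcal{O}^*}{\pi(1-\pi)}\big)$. For $\mathcal{O}^*=1/2$, we have $p_*=1/2$.

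## 4 Conclusion

Inequalities (3) and (4) show what the DiM and DiR bounds have in common. Both strengthen $\mathcal{O}^*(1-\mathcal{O}^*)\le\operatorname{Var}(T)$ by an amount that measures imbalance, and both come from (2). The passage to finite samples then needs only elementary exponential bounds.

We have not revisited the approximate O-values of Lei et al. [2021], their other measures of overlap, or the refined confidence bounds in their Appendix C. Those refined bounds are substituted into the same population inequalities, so the proofs in Appendix A serve them as well.

## References

Rajendra Bhatia and Chandler Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

Olivier Binette. A note on reverse Pinsker inequalities. *IEEE Transactions on Information Theory*, 65(7):4094–4096, 2019.

Stéphan Clémençon, Gábor Lugosi, and Nicolas Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.

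Alexander D'Amour, Peng Ding, Avi Feller, Lihua Lei, and Jasjeet Sekhon. Overlap in observational studies with high-dimensional covariates. *arXiv:1711.02582*, 2017.

Aryeh Dvoretzky, Jack Kiefer, and Jacob Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27(3):642–669, 1956.

Joseph L. Gastwirth. The estimation of the Lorenz curve and Gini index. *Review of Economics and Statistics*, 54(3):306–316, 1972.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Andrew J. Larkoski and Eric M. Metodiev. A theory of quark vs. gluon discrimination. *arXiv:1906.01639*, 2019.

Lihua Lei, Alexander D'Amour, Peng Ding, Avi Feller, and Jasjeet Sekhon. Distribution-free assessment of population overlap in observational studies. Manuscript, July 8, 2021.

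Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

Andreas Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

Andreas Maurer and Massimiliano Pontil. Empirical Bernstein bounds and sample variance penalization. *arXiv:0907.3740*, 2009.

Aditya Krishna Menon, Brendan van Rooyen, Cheng Soon Ong, and Robert C. Williamson. Learning from corrupted binary labels via class-probability estimation. In *International Conference on Machine Learning*, pages 125–134, 2015.

Thomas Peel, Sandrine Anthoine, and Liva Ralaivola. Empirical Bernstein inequalities for U-statistics. In *Advances in Neural Information Processing Systems*, pages 1903–1911, 2010.

Henry W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. *arXiv:2403.16651*, 2024.

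Andrew L. Rukhin. Information-type divergence when the likelihood ratios are bounded. *Applicationes Mathematicae*, 24(4):415–423, 1997.

Vladimir Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

# APPENDIX

## A Technical Proofs

*Proof of Theorem 3.1.* Inequality (2) with $x=y=e$ reads $\mathcal{O}^*(1-\mathcal{O}^*)\le e(1-e)$. For any bounded $f=f(S)$, the Cauchy–Schwarz inequality and (1) therefore give

$$\mathcal{O}^*(1-\mathcal{O}^*)\,(\mathbb{E}f)^2\le\Big(\mathbb{E}\big[\sqrt{e(1-e)}\,|f|\big]\Big)^2\le\mathbb{E}[e]\;\mathbb{E}[(1-e)f^2]=\pi(1-\pi)\,\mathbb{E}_0[f^2].$$

Let $d=\mathbb{E}S-\mu_0=\pi(\mu_1-\mu_0)$. If $d\ne0$, take $f=\sigma_0^2+d(S-\mu_0)$. Then $\mathbb{E}f=\sigma_0^2+d^2$ and $\mathbb{E}_0[f^2]=\sigma_0^2(\sigma_0^2+d^2)$, so

$$\mathcal{O}^*(1-\mathcal{O}^*)\le\pi(1-\pi)\frac{\sigma_0^2}{\sigma_0^2+d^2}=\frac{\pi(1-\pi)}{1+\pi^2D_0^2}.$$

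If $d=0$, then $D_0=0$ and $f=1$ gives the same bound. Exchanging the two groups gives the bound with $(1-\pi)D_1$. □

*Proof of Theorem 3.3.* If $\mathbb{P}(S\in A)>0$, then by (1),

$$\mathcal{O}^*\le\mathbb{E}[e\mid S\in A]=\frac{\pi}{\pi+(1-\pi)P_0(A)/P_1(A)}.$$

Take the infimum over such $A\in\mathcal{A}$, and then exchange the two groups. □

*Proof of Theorem 3.5.* Let $(e',S')$ be an independent copy of $(e,S)$. Use (1) for each unit, and then average with the same expression with the units swapped:

$$\pi(1-\pi)(2p_*-1)=\mathbb{E}[e(1-e')\operatorname{sgn}(S-S')]=\tfrac12\,\mathbb{E}[(e-e')\operatorname{sgn}(S-S')].$$

Hence $2G\le\mathbb{E}|e-e'|$. The expectation of (2) at $(x,y)=(e,e')$ now gives (4).

With $r=1/2-\mathcal{O}^*$, inequality (4) reads $r^2-2Gr-(\pi-1/2)^2\ge0$. The smaller root of this quadratic is nonpositive. So if $r>0$, then $r\ge G+\sqrt{G^2+(\pi-1/2)^2}$. If $r=0$, then $e=1/2$ almost surely, so $\pi=1/2$, $G=0$, and the same bound holds. □

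*Proof of Theorem 3.7.* Given $X$, the prediction $I(S>\eta)$ is wrong with probability $e$ or $1-e$. Both are at least $\mathcal{O}^*$. □

## B Concentration Inequalities

*Proof of Proposition 3.1.* Let $g$ be a bounded function of $j\le n$ arguments, and let $r=\lfloor n/j\rfloor$. Then $rU(g)$ is the average, over all orderings of the sample, of the sum of $g$ over the first $r$ disjoint blocks of length $j$. The blocks are independent, so Jensen's inequality gives

$$\mathbb{E}\exp\{rU(g)\}\le(\mathbb{E}\exp g)^r\le\exp\{r(\mathbb{E}\exp g-1)\}.$$

By Markov's inequality, with probability at least $1-\exp(-L)$,

$$U(g)\le\mathbb{E}\exp g-1+L/r.\tag{5}$$

The case $\tau=0$ is trivial. Otherwise we use (5) three times.

First take $g=-\lambda w$ with $\lambda=2\sqrt{L/m'}/\tau$. We have $\mathbb{E}w=\tau^2$, $w^2\le w/2$, and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. Thus (5) gives

$$\tau^2-\hat\tau^2\le\frac{\lambda\tau^2}4+\frac L{\lambda m'}=\tau\sqrt{\frac L{m'}}.$$

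Dividing by $\tau+\hat\tau\ge\tau$ proves the first claim.

Next take $g=\pm\lambda(h-\theta)$, where $1/\lambda=c+1/3$ and $c=\tau\sqrt{m/(2L)}$. Since $|h-\theta|\le1$ and $i!\ge2\cdot3^{i-2}$ for $i\ge2$,

$$\mathbb{E}\exp g-1\le\tau^2\sum_{i\ge2}\frac{\lambda^i}{i!}\le\frac{\lambda^2\tau^2}{2(1-\lambda/3)}=\frac{\lambda\tau^2}{2c}.$$

Thus (5), for both signs, gives

$$|\hat\theta-\theta|\le\frac{\tau^2}{2c}+\Big(c+\frac13\Big)\frac Lm=\tau\sqrt{\frac{2L}m}+\frac L{3m}.$$

Substituting the first claim proves the second. □

*Proof of Proposition 3.2.* We may assume $\epsilon<1$. Let $N(x)$ count how many of $n$ independent uniform variables on $[0,1]$ lie in $[0,x]$. It suffices to show that the event

$$B=\{N(x)>n(x+\epsilon)\text{ for some }x\in[0,1]\}$$

has probability at most $\exp(-2n\epsilon^2)$. Indeed, the quantile transform, applied to the variables and to their negatives, then bounds $\hat P(A)-P(A)$ from above on closed half-lines. Limits give open half-lines, and complements give the lower bound.

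For $\lambda>0$, let $M(x)=(1+\lambda/x)^{N(x)}(1+\lambda)^{-n}$, so that $M(1)=1$. For $0<y<x$, the law of $N(y)$ given $(N(u))_{u\ge x}$ is $\mathrm{Bin}(N(x),y/x)$. Since

$$\frac yx\Big(1+\frac\lambda y\Big)+1-\frac yx=1+\frac\lambda x,$$

$M$ is a martingale as $x$ decreases. On $B$, the defining inequality holds at some rational $x\in(0,1)$, and there $M(x)\ge\exp\{n\psi(x,\lambda)\}$, where

$$\psi(x,\lambda)\triangleq(x+\epsilon)\log(1+\lambda/x)-\log(1+\lambda).$$

Doob's inequality, applied to increasing finite sets of rationals, gives $\mathbb{P}(B)\le\exp\{-n\inf_x\psi(x,\lambda)\}$.

It remains to choose $\lambda$. We have

$$\partial_x\psi(x,\lambda)=\log\Big(1+\frac\lambda x\Big)-\frac{\lambda(x+\epsilon)}{x(x+\lambda)}=\frac1{(x+\epsilon)^2}\int_0^\lambda(u-\epsilon)\Big(\frac{x+\epsilon}{x+u}\Big)^2du.$$

The integrand is nondecreasing in $x$, because the derivative of $(x+\epsilon)/(x+u)$ has the sign of $u-\epsilon$. So any zero of $\partial_x\psi(\cdot,\lambda)$ is a global minimizer of $\psi(\cdot,\lambda)$.

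Along the curve $\lambda=\epsilon/(1-\epsilon-x)$, the partial derivative $\partial_x\psi$ tends to $-\infty$ as $x\downarrow0$ and to $+\infty$ as $x\uparrow1-\epsilon$. It therefore vanishes at some point $(x_0,\lambda_0)$ of the curve. At that point,

$$1+\lambda_0=\frac{1-x_0}{1-x_0-\epsilon},\qquad1+\frac{\lambda_0}{x_0}=\frac{x_0+\epsilon}{x_0}\,(1+\lambda_0).$$

Hence, by Pinsker's inequality,

$$\inf_x\psi(x,\lambda_0)=\psi(x_0,\lambda_0)=\mathrm{kl}(x_0+\epsilon\,\|\,x_0)\ge2\epsilon^2.\qquad\square$$
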